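# Minimax Rates and the Largest Vicinity for Classification under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source data can determine target labels even outside the source support. Fujikawa, Akimoto, Sakuma and Fukuchi (2024) quantified this effect by an upper bound on the excess error, stated through a transfer-exponent $\tau$ and a self-exponent $\psi$ of a vicinity-based dissimilarity measure. We determine the minimax rate under their assumptions, up to constants. It is polynomially faster than their bound when $\tau<\alpha$, $\psi<\alpha$ or $\psi>\tau+\alpha\beta$, where $\alpha$ is the smoothness and $\beta$ the noise exponent. We then enlarge their vicinity to a two-sided one and show that no larger vicinity of this type guarantees consistency. The same rate holds for two-sided vicinities in doubling spaces, including on problems where $k$-NN is inconsistent for every choice of $k$. In general compact spaces, the source rate loses exactly one logarithm in the sample size.

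## 1 Introduction

In transfer learning, a classifier is evaluated on a target distribution $Q$ but trained partly on data from a source distribution $P$. We study covariate shift, where only the feature marginals $P_X$ and $Q_X$ differ. Two questions arise: when do source data alone drive the excess error to zero, and how fast can that error decrease with the sample sizes $n_P$ and $n_Q$?

Kpotufe and Martinet (2021), Pathak et al. (2022) and Galbraith and Kpotufe (2024) derive rates from the source mass of small balls around target points. That mass vanishes at points outside the source support. To cover such points, Fujikawa et al. (2024) let the center of the ball move within a vicinity $\mathcal V(x)$:

$$\Delta_{\mathcal V}(P,Q;r)=\int\inf_{z\in\mathcal V(x)}\frac{1}{P_X(B(z,r))}\,Q_X(dx). \tag{1}$$

They bound the excess error of $k$-NN when $\Delta_{\mathcal V}(P,Q;r)=O(r^{-\tau})$ and $\Delta_{\mathcal V}(Q,Q;r)=O(r^{-\psi})$. They give no lower bound, and they leave open the case of distant supports.

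**Our dissimilarity measures and contributions.** The vicinity in (1) depends only on the margin $|\eta(x)-1/2|$ at the target point. A source point with a large margin also constrains labels far from itself, so we introduce a vicinity that uses both margins. Our measures count the whole mass of a vicinity and integrate only over a band around the decision boundary.

- We find the optimal rate.

  **Theorem 1 (Informal).** *Under the assumptions of Fujikawa et al. (2024), the minimax excess error has order*

  $$R=\Big(n_P^{\frac{1+\beta}{2+\beta+\tau/\alpha}}+n_Q^{\frac{1+\beta}{2+\beta+\psi_*/\alpha}}\Big)^{-1},\qquad \psi_*=\min\{\psi,\ \tau+\alpha\beta\}. \tag{2}$$

  *This rate remains achievable under weaker assumptions stated through our measures.*

- We show that the two-sided vicinity is the largest one, among those defined by the distance and the two margins, that guarantees consistency from source data.
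- We determine the source rate for the two-sided vicinity in spaces that need not be doubling.

Appendix A contains the proofs not given in the main text.

## 2 Preliminaries

**Notations.** $(\mathcal X,\rho)$ is a compact metric space with diameter $D_{\mathcal X}>0$ and closed balls $B(x,r)$. It is *doubling* if every ball is covered by a bounded number of balls of half the radius. The support of $P_X$ is $\mathcal X_P$. Constants $C,c>0$ may change between lines and never depend on sample sizes.

### 2.1 Classification under Covariate-shift

The learner observes $n_P\ge1$ draws from $P$ and $n_Q\ge1$ draws from $Q$, all independent, in $\mathcal X\times\{0,1\}$. Both distributions have the regression function $\eta(x)=\Pr(Y=1\mid X=x)$. Write $f=\eta-\frac12$ and $g=|f|$. Algorithms may be randomized.

### 2.2 Excess Error

The Bayes classifier is $h^*=\mathbf 1\{f\ge0\}$. The excess error of $h$ is

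$$\mathcal E_Q(h)=2\int g\,\mathbf 1\{h\ne h^*\}\,dQ_X .$$

### 2.3 Difficulty in Classification under $Q$

Fix $\alpha\in(0,1]$ and $\beta,C_\alpha,C_\beta>0$. We work with the metric

$$d=C_\alpha\rho^\alpha .$$

**Definition 1.** $Q$ is $\mathrm{STN}(\alpha,\beta)$ if $|f(x)-f(z)|\le d(x,z)$ for all $x,z$ (smoothness), and $Q_X(0<g\le t)\le C_\beta t^\beta$ for all $t>0$ (noise condition).

Smoothness makes $g$ 1-Lipschitz for $d$. It also gives

$$d(x,z)<g(x)+g(z)\ \Longrightarrow\ f(x)f(z)>0, \tag{3}$$

because $f(x)f(z)\le0$ implies $|f(x)-f(z)|=g(x)+g(z)$.

## 3 Main Result

**Vicinity sets.** Fujikawa et al. use $\mathcal V(x)=\{z:d(x,z)<g(x)/2\}\cup\{x\}$. Motivated by (3), we define the *two-sided vicinity*

$$\mathcal W(x)=\{z:d(x,z)<g(x)+g(z)\}.$$

To state rates, fix a slack parameter $\theta\in(0,1)$ and put

$$\mathcal V_{\theta,t}(x)=\{z:d(x,z)\le\theta t\},\qquad \mathcal W_{\theta,t}(x)=\{z:d(x,z)\le\theta(t+g(z))\}.$$

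For $t=g(x)$ we write $\mathcal V_\theta(x)$ and $\mathcal W_\theta(x)$.

**Transfer and self exponents.** Let $\Delta_{\mathcal W_\theta}$ be (1) with the vicinity $\mathcal W_\theta(x)$. Let $\Delta_{\rm PMW}$ be (1) with the vicinity $\{x\}$, which is the measure of Pathak et al. (2022). Our measures are

$$\Gamma_{\mathcal U}(P,Q;t)=\int_{\{g\le t\}}\frac{Q_X(dx)}{P_X(\mathcal U_{\theta,t}(x))},\qquad \mathcal U\in\{\mathcal V,\mathcal W\}.$$

**Definition 2.** The pair $(P,Q)$ has *$\Delta$-transfer-exponent* $\tau$, with constant $K$, if $\Delta(P,Q;r)\le K(D_{\mathcal X}/r)^\tau$ for $0<r\le D_{\mathcal X}$. It has *$\Gamma$-transfer-exponent* $\tau$, with constant $K$, if $\Gamma(P,Q;t)\le Kt^{-\tau/\alpha}$ for $0<t\le1$. A *self-exponent* of $Q$ is a transfer-exponent of $(Q,Q)$. The exponent $\infty$ imposes no condition.

We say "exponents $(\tau,\psi)$" for transfer-exponent $\tau$ and self-exponent $\psi$. The result we improve is the following.

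**Theorem 2 (Fujikawa et al., 2024).** *If $Q$ is $\mathrm{STN}(\alpha,\beta)$ and $(P,Q)$ has $\Delta_{\mathcal V}$-exponents $(\tau,\psi)\in(0,\infty]^2$, then some algorithm satisfies*

$$\mathbb E\,\mathcal E_Q(\hat h)\le C\Big(n_P^{\frac{1+\beta}{2+\beta+\max\{1,\tau/\alpha\}}}+n_Q^{\frac{1+\beta}{2+\beta+\max\{1,\psi/\alpha\}}}\Big)^{-1},$$

*with an additional factor $\log(n_P+n_Q)$ if $\alpha\in\{\tau,\psi\}$.*

**Our characterization.** Recall $R$ and $\psi_*$ from (2).

**Theorem 3.** *Let $\theta\in(0,1)$ and $\tau,\psi\in[0,\infty]$, with $\psi\le\alpha\beta$ if $\tau=0$. Suppose that $Q$ is $\mathrm{STN}(\alpha,\beta)$ and that one of the following holds:*

*(a) $(P,Q)$ has $\Gamma_{\mathcal V}$-exponents $(\tau,\psi)$;*

*(b) $(P,Q)$ has $\Gamma_{\mathcal W}$-exponents $(\tau,\psi)$, and $\mathcal X$ is doubling.*

*Then some algorithm satisfies $\mathbb E\,\mathcal E_Q(\hat h)\le CR$ for all $n_P,n_Q$. Here $C$ depends only on $\alpha,\beta,\tau,\psi,\theta,C_\beta,K$ and, in (b), the doubling constant. In (a), the only parameters used by the algorithm are $\alpha,\beta,\tau,\psi$. In (b), it also uses $C_\alpha$ and $\theta$.*

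**Theorem 4.** *Let $\tau,\psi\in[0,\infty]$ with $\psi_*<\infty$. Let $\mathcal X=[0,1]^D$ with the sup norm, where $D\ge\psi_*$. There are $K=K(D,\tau)$ and $c>0$ with the following property. For all $n_P,n_Q$ and every algorithm, some $\mathrm{STN}(\alpha,\beta)$ pair having $\Delta_{\rm PMW}$-exponents $(\tau,\psi)$ with constant $K$ satisfies $\mathbb E\,\mathcal E_Q(\hat h)\ge cR$.*

**Comparison with Fujikawa et al. (2024).** The assumptions are related as follows.

**Proposition 1.** *For transfer- and self-exponents, up to a change of the constant $K$:*

1. *A $\Delta_{\rm PMW}$-exponent is a $\Delta_{\mathcal V}$-exponent, and a $\Gamma_{\mathcal V}$-exponent for every $\theta$.*
2. *A $\Delta_{\mathcal V}$-exponent is a $\Gamma_{\mathcal V}$-exponent for every $\theta>1/2$.*
3. *A $\Gamma_{\mathcal V}$-exponent is a $\Gamma_{\mathcal W}$-exponent.*
4. *A $\Delta_{\mathcal W_{\theta_0}}$-exponent is a $\Gamma_{\mathcal W}$-exponent for every $\theta>\theta_0$.*

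Thus Theorem 3(a) applies whenever Theorem 2 does, in every compact metric space. It has three consequences.

1. The maxima and the logarithm in Theorem 2 disappear.
2. A small transfer-exponent improves the rate in the *target* sample size. For $\alpha=\beta=1$, $\tau=2$ and $\psi=10$, the target term improves from $n_Q^{-2/13}$ to $n_Q^{-1/3}$. This term determines the rate when $n_Q$ is much larger than $n_P$.
3. By Theorem 4, the rate $R$ cannot be improved under the assumptions of Theorem 2 or Theorem 3 whenever one of the exponents is finite.

**The largest vicinity.** The next theorem needs only smoothness.

**Theorem 5.**

*(i) There is an algorithm, using only $\alpha$, $C_\alpha$ and the source sample, such that $\Pr(\hat h(x)\ne h^*(x))\to0$ as $n_P\to\infty$ whenever $g(x)>0$ and $\mathcal W(x)\cap\mathcal X_P\ne\emptyset$. If this intersection is nonempty for $Q_X$-almost every $x$ with $g(x)>0$, then $\mathbb E\,\mathcal E_Q(\hat h)\to0$.*

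*(ii) If $g(x)>0$ and $\mathcal W(x)\cap\mathcal X_P=\emptyset$, there is a regression function $\eta'$ with the same smoothness such that $\eta'=\eta$ on $\mathcal X_P$ and $\eta'(x)=1-\eta(x)$.*

To see why this makes $\mathcal W$ maximal, take any vicinity that decides membership of $z$ from the triple $(d(x,z),g(x),g(z))$. Suppose it accepts a triple with $g(x)>0$ that $\mathcal W$ rejects. Realize this triple on the space $\{x,z\}$, with $P_X=\delta_z$ and $Q_X=\delta_x$. For this vicinity, both problems in (ii) have measure (1) identically equal to 1. Yet they have the same source distribution, so every source-only algorithm has expected excess error at least $g(x)$ on one of them.

**Theorem 6.** *Let $\theta\in(0,1)$ and $\tau\in[0,\infty)$. Suppose $Q$ is $\mathrm{STN}(\alpha,\beta)$ and $(P,Q)$ has $\Delta_{\mathcal W_\theta}$-transfer-exponent $\tau$. On every compact metric space, some source-only algorithm satisfies*

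$$\mathbb E\,\mathcal E_Q(\hat h)\le C\Big(\frac{\log n_P}{n_P}\Big)^{\frac{1+\beta}{2+\beta+\tau/\alpha}}\qquad(n_P\ge2).$$

*For $\theta\ge1/2$, there are a compact space and constants $C_\alpha,C_\beta,K$ for which every source-only algorithm has worst-case excess error of at least this order, for all large $n_P$.*

By Proposition 1(4), the source rate in Theorem 3(b) therefore does not extend to all compact spaces.

**Examples.** Let $\mathcal X=[-1,1]$ and $\eta(x)=(1+x)/2$, with $\alpha=\beta=1$ and $C_\alpha=1/2$.

First take the example of Fujikawa et al., where $P_X$ is uniform on $[-7/8,7/8]$ and $Q_X$ is uniform on $[-1,1]$. Their bound is $\log(n_P+n_Q)(n_P^{1/2}+n_Q^{1/2})^{-1}$. Let $\theta=3/4$ and $g(x)\le t\le1$. Then $\mathcal V_{\theta,t}(x)$ contains a subinterval of $[-1/2,1/2]$ with length $t/2$ and endpoint $x/2$. This interval has mass at least $t/4$ under both marginals. Since $Q_X(g\le t)\le2t$, both $\Gamma_{\mathcal V}$-measures are at most 8. Theorem 3 with $\tau=\psi=0$ gives $(n_P^{2/3}+n_Q^{2/3})^{-1}$.

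Next take distant supports:

$$P_X=0.9\,\mathrm{Unif}[-0.2,-0.1]+0.1\,\mathrm{Unif}[0.9,1],\qquad Q_X=\mathrm{Unif}[0.1,0.3].$$

Here $\mathcal V(x)=(x/2,3x/2)$ stays away from $\mathcal X_P$, so there is no finite $\Delta_{\mathcal V}$-transfer-exponent. For $\theta=9/11$, however, $\mathcal W_\theta(x)\supset[0.9,1]$ at every target point. Hence $\Gamma_{\mathcal W}(P,Q;t)\le10$, and Theorem 3(b) gives consistency.

In this example $k$-NN on $n$ source points fails for every sequence $k=k(n)$. All inputs in the left interval are nearer to a target point than all those in the right interval. With probability tending to one, at least $0.8n$ inputs lie on the left and $\sum_if(X_i)\le-0.01n$. On this event:

- If $k\le0.8n$, every voter has $\eta<1/2$, so the vote is wrong with probability at least $1/4$.
- If $k>0.8n$, the sum of $f$ over the voters is at most $-0.01n$. By Hoeffding's inequality, the vote is wrong with probability tending to one.

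## 4 Analyses

Theorem 3 reduces to a statement about a single sample.

**Theorem 7.** *Assume (a) or (b) of Theorem 3 with $\tau<\infty$ and no condition on the self-exponent, and let $Q$ be $\mathrm{STN}(\alpha,\beta)$. Put $\gamma=\tau/\alpha$ and let $\epsilon\in(0,1]$. Expected excess error $C\epsilon^{1+\beta}$ is achievable from either*

*(S) $n\ge\epsilon^{-(2+\beta+\gamma)}$ draws from $P$, or*

*(T) $n\ge\epsilon^{-(2+2\beta+\gamma)}$ draws from $Q$, provided $\gamma>0$.*

Case (S) gives the source term of $R$. If $\psi_*=\psi$, case (S) for the pair $(Q,Q)$ gives the target term. If $\psi_*<\psi$, then $0<\tau<\infty$ and case (T) gives it. An infinite exponent corresponds to the trivial bound 1. Using the sample with the smaller bound proves Theorem 3.

Fix an integer $\ell\ge1$ such that $\lambda=2^{1/\ell}$ satisfies $\vartheta:=\lambda\theta<1$. Put $A=12/(1-\vartheta)$ and

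$$t_j=2^j\epsilon,\qquad k_j=\lceil(j+1)^2t_j^{-2}\rceil,\qquad L_j=\{x:At_j<g(x)\le2At_j\}.$$

Scale indices range over the $j\ge0$ with $t_j\le1$. The sequence $k_j$ is nonincreasing, and $k_j\le2(j+1)^2t_j^{-2}$. The layers $L_j$ cover $\{g>A\epsilon\}$. We consider only nonempty layers, for which $2At_j<1$.

Let $X\sim Q_X$ be an independent query, and let $\sigma$ be the sign of $f(X)$. Put $b_j=k_jt_j^{-\gamma}/n$ in case (S), and $b_j=(k_jt_j^{-\gamma}/n)^{1/2}$ in case (T). We will prove

$$\Pr\big(X\in L_j,\ \hat h(X)\ne h^*(X)\big)\le Cb_j+Ce^{-j^2}Q_X(L_j). \tag{4}$$

"Inputs" means training inputs. For a set $S$ of training points, $\bar Z(S)$ and $\bar f(S)$ are the averages of $Y_i-\frac12$ and $f(X_i)$ over $S$. We apply Hoeffding's inequality conditionally on everything except the labels. For $N\sim\mathrm{Bin}(n,p)$ and an integer $k\ge1$, we also use

$$\Pr(N<k)\le k\,\mathbb E\frac1{N+1}\le\frac{k}{np}. \tag{5}$$

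**Lemma 1.** *In case (S), let $\mathcal U=\mathcal V$ under (a) and $\mathcal U=\mathcal W$ under (b). The probability that $X\in L_j$ and $\mathcal U_\vartheta(X)$ contains fewer than $k$ inputs is at most $\ell Kk\,t_j^{-\gamma}/n$.*

### 4.1 Bounding the Error via One-sided Vicinities

**The sequential vote.** Under (a), we choose for each scale $i$ a set $S_i$ of training points without looking at labels. Take the largest $i$ with $|S_i|=k_i$ and $|\bar Z(S_i)|\ge t_i$, and predict $\mathbf 1\{\bar Z(S_i)>0\}$. If there is no such $i$, predict 1. Stopping at the smallest significant neighborhood follows Balsubramani et al. (2019).

Suppose that $X\in L_j$ and

$$|S_i|=k_i\quad\text{and}\quad\sigma\bar f(S_i)\ge2t_j\qquad\text{for all }i\ge j. \tag{6}$$

Outside an event of conditional probability at most $\sum_{i\ge j}e^{-2k_it_i^2}\le e^{-j^2}$, we have $\sigma\bar Z(S_i)>2t_j-t_i$ for all $i\ge j$. Then scale $j$ passes the test, and no scale $i\ge j$ passes it with the wrong sign. So the prediction is correct. To prove (4), it remains to show that $\Pr(X\in L_j,\ (6)\text{ fails})\le Cb_j$.

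**Case (S): nearest neighbors.** Let $S_i$ consist of the $\min\{k_i,n\}$ nearest neighbors of $X$. If the ball $\mathcal V_\vartheta(X)$ contains at least $k_j$ inputs, it contains every $S_i$ with $i\ge j$. On this ball, $\sigma f\ge(1-\vartheta)g(X)>12t_j$. Hence (6) holds, and Lemma 1 gives (4).

**Case (T): matched neighbors.** A small transfer-exponent forces the vicinities of many target points to overlap. Two such points may be at distance almost $2\theta g(X)$, and a ball of that radius can cross the decision boundary. We therefore select neighbors differently.

Put $X_0=X$ and build a graph $\mathcal G_k$ on $\{0,\dots,n\}$. Scan all pairs by increasing distance, breaking ties by an independent uniformly random order. Join a pair if both endpoints currently have degree less than $k$.

**Lemma 2.** *Assume (a) and (T). Let $k\ge1$ and $s\in(0,1]$, and let $S$ be the set of neighbors of $0$ in $\mathcal G_k$. Outside an event of probability at most $C(ks^{-\gamma}/n)^{1/2}$,*

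$$g(X)\ge3s\ \Longrightarrow\ |S|=k\ \text{ and }\ \sigma\bar f(S)\ge g(X)/6 .$$

Let $S_i$ be the set of neighbors of $0$ in $\mathcal G_{k_i}$. Apply Lemma 2 with $s=t_j$ and $k=k_i$ for each $i\ge j$. We have $g/6>2t_j$ on $L_j$, and $\sum_{i\ge j}\sqrt{k_i}\le6\sqrt{k_j}$. A union bound gives (4).

### 4.2 Bounding the Error via Two-sided Vicinities

**The envelope rule.** The rule is given a finite family of *candidates*. Each is a closed $d$-ball $U$, with a center $c_U$ and a radius $t_U$, that contains at least one input. At a query $x$, its score is

$$|\bar Z(U)|-d(x,c_U)-2t_U .$$

Predict $\mathbf 1\{\bar Z(U)>0\}$ for a candidate of highest score, or 1 if there is no candidate. This is a noisy version of classifying by the midpoint of the smallest and largest Lipschitz extensions (von Luxburg and Bousquet, 2004).

**Lemma 3.** *Let $g(x)>0$ and $s>0$. The envelope rule predicts $h^*(x)$ if*

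*(E1) every candidate satisfies $|\bar Z(U)-\bar f(U)|\le t_U+s$, and*

*(E2) some candidate of radius $s$ contains a point $z$ with $g(x)+g(z)-d(x,z)>8s$.*

Let $\mathcal N(t)$ be a maximal subset of $\mathcal X$ with pairwise $d$-distances greater than $t$. The $d$-balls of radius $t$ around its points cover $\mathcal X$. Put $H=1+4A/(1-\vartheta)$. Under (b), every $d$-ball of radius $Ht$ contains at most $M$ points of $\mathcal N(t)$, where $M$ depends only on $\alpha$, $\theta$ and the doubling constant.

For each scale $i$, take as candidates the $d$-balls of radius $t_i$ that contain at least $k_i$ inputs and have a center $c\in\mathcal N(t_i)$ with $d(X,c)\le Ht_i$. For $X\in L_j$, we apply Lemma 3 with $s=t_j$.

Since $k_i(t_i+t_j)^2\ge(\max\{i,j\}+1)^2$, condition (E1) fails with conditional probability at most

$$2M\sum_ie^{-2(\max\{i,j\}+1)^2}\le Ce^{-j^2}.$$

It remains to show that $\Pr(X\in L_j,\ \text{(E2) fails})\le Cb_j$. Put $u=2At_j$. From $g(z)\le g(x)+d(x,z)$ we obtain

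$$x\in L_j,\quad z\in\mathcal W_{\vartheta,u}(x)\quad\Longrightarrow\quad d(x,z)\le\frac{2u}{1-\vartheta}=(H-1)t_j. \tag{7}$$

**Case (S).** By (7), $\mathcal W_\vartheta(X)$ is covered by at most $M$ net balls of radius $t_j$ with centers within $Ht_j$ of $X$. If it contains at least $Mk_j$ inputs, one of these balls contains $k_j$ of them and is a candidate. Any such input $z$ satisfies

$$g(X)+g(z)-d(X,z)\ge(1-\vartheta)g(X)>8t_j .$$

Thus (E2) holds, and Lemma 1 gives (4).

**Case (T).** Partition $\mathcal X$ into the Voronoi cells of $\mathcal N(t_j)$, with a fixed rule for ties. If the cell of $X$ contains at least $k_j$ inputs, (E2) holds with $z=X$. Let $\pi(x)$ be the probability that the cell of $x$ contains fewer. By (5), $\int_F\pi\,dQ_X\le k_j/n$ for each cell $F$.

For any fixed $z$, (7) shows that the points $x\in L_j$ with $z\in\mathcal W_{\theta,u}(x)$ lie in at most $M$ cells. Fubini's theorem gives

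$$\int_{L_j}\pi(x)\,P_X(\mathcal W_{\theta,u}(x))\,Q_X(dx)\le Mk_j/n .$$

By the Cauchy–Schwarz inequality and $\pi\le1$,

$$\Big(\int_{L_j}\pi\,dQ_X\Big)^2\le\frac{Mk_j}{n}\,\Gamma_{\mathcal W}(P,Q;u)\le MKb_j^2 .$$

This proves (4).

### 4.3 Proof of Theorem 7

By the noise condition and (4),

$$\mathbb E\,\mathcal E_Q(\hat h)\le2C_\beta(A\epsilon)^{1+\beta}+C\sum_jt_jb_j+C\sum_jt_j^{1+\beta}e^{-j^2}. \tag{8}$$

The last sum is at most $C\epsilon^{1+\beta}$. The conditions on $n$ give

$$t_jb_j\le\begin{cases}2(j+1)^2\,2^{-j(1+\gamma)}\,\epsilon^{1+\beta}&\text{in case (S)},\\ \sqrt2\,(j+1)\,2^{-j\gamma/2}\,\epsilon^{1+\beta}&\text{in case (T)}.\end{cases}$$

Both series converge, the second because $\gamma>0$. ∎

## 5 Related Work

The closest work is Fujikawa et al. (2024). The setting, the idea of a vicinity and the language of transfer- and self-exponents are theirs. Their analysis builds on the minimax theory of Kpotufe and Martinet (2021) and on the measure that Pathak et al. (2022) introduced for regression.

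On $[0,1]^D$, Galbraith and Kpotufe (2024) already obtain a bound without maxima or logarithms. It has the form (2), with an aggregate transfer exponent in place of $\tau$ and the covering dimension of the target support in place of $\psi_*$. They also localize their exponent to the decision boundary, an idea we adopt in $\Gamma$. Their measures do not use vicinities.

That transferability constrains the target distribution has been observed in other forms. Galbraith and Kpotufe relate their exponent to Rényi dimension. For densities on $\mathbb R^d$, Zamolodtchikov (2026, Lemma 4.1) bounds the target's integrability index below in terms of the source–target index. Our term $\tau+\alpha\beta$ is a counterpart for vicinities in metric spaces, where exploiting the constraint requires Lemma 2.

Degree-constrained neighbor graphs were used for learning by Jebara et al. (2009). The greedy graph $\mathcal G_k$ is a finite version of the stable multi-matching of Deijfen et al. (2012). Lipschitz extension classifiers were studied without distribution shift by von Luxburg and Bousquet (2004) and Gottlieb et al. (2014). Our lower bounds use Assouad's method, as in Audibert and Tsybakov (2007), and the standard second-moment method for sparse detection.

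## 6 Conclusion

The minimax rate under the assumptions of Fujikawa et al. is (2). In doubling spaces, the same rate holds for the two-sided vicinity with any slack $\theta<1$. Vicinities of the same type that extend beyond $\mathcal W$ cannot guarantee consistency.

**Limitations.** Like Theorem 2, our rates assume known exponents. The envelope rule also needs $C_\alpha$. For two-sided vicinities in general compact spaces, we determined only the source-only rate, and the joint rate in $(n_P,n_Q)$ remains open.

## A Missing Proofs

### A.1 Proof of Proposition 1

We have $\Delta_{\mathcal V}\le\Delta_{\rm PMW}$ because $x\in\mathcal V(x)$. We have $\Gamma_{\mathcal W}\le\Gamma_{\mathcal V}$ because $\mathcal V_{\theta,t}(x)\subset\mathcal W_{\theta,t}(x)$.

For the remaining claims, set $\kappa=\theta$ in part 1, $\kappa=\theta-\frac12$ in part 2, and $\kappa=(\theta-\theta_0)/2$ in part 4. Let $r=\min\{D_{\mathcal X},(\kappa t/C_\alpha)^{1/\alpha}\}$. Suppose that $g(x)\le t$, that $z$ is in the vicinity of $x$ defining $\Delta$, and that $y\in B(z,r)$. In parts 1 and 2, the triangle inequality gives $d(x,y)\le\theta t$. In part 4, it gives

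$$d(x,y)\le\theta_0(t+g(y)+\kappa t)+\kappa t\le\theta(t+g(y)).$$

So $B(z,r)$ lies in the set defining $\Gamma$, and

$$\Gamma(P,Q;t)\le\Delta(P,Q;r)\le K\max\{1,\,C_\alpha D_{\mathcal X}^\alpha/\kappa\}^{\tau/\alpha}\,t^{-\tau/\alpha}.\qquad∎$$

### A.2 Proof of Lemma 1

The layer $L_j$ is the union of the sets $\{u/\lambda<g\le u\}$ for $u=\lambda^iAt_j$, $i=1,\dots,\ell$. Each such $u$ lies in $[t_j,1]$. On the corresponding set, $\mathcal U_{\theta,u}(x)\subset\mathcal U_\vartheta(x)$. By (5), this set contributes at most $k\,\Gamma_{\mathcal U}(P,Q;u)/n\le Kk\,t_j^{-\gamma}/n$. ∎

### A.3 Proof of Lemma 2

All degrees in $\mathcal G_k$ are at most $k$. Call vertex $i$ *tight* if it has $k$ neighbors, all within $d$-distance $2\vartheta\max\{g(X_i),s\}$ of $X_i$. Otherwise call it *loose*. The points $X_0,\dots,X_n$ are i.i.d., so the joint law of the points and the graph is invariant under relabeling.

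**Few vertices are loose.** Put $u_m=\lambda^ms$ and $E_0=\{g\le s\}$, and let $E_m=\{u_{m-1}<g\le u_m\}$ for $m\ge1$. Fix $m$ with $E_m\ne\emptyset$. Then $u_m\le1$, and $\theta u_m\le\vartheta\max\{g,s\}$ on $E_m$.

For $z\in\mathcal X$, let $I_z$ be the set of loose vertices $i$ with $X_i\in E_m$ and $d(X_i,z)\le\theta u_m$. We claim that $|I_z|\le k$.

Consider the moment when exactly the pairs at $d$-distance at most $2\theta u_m$ have been scanned. Every vertex of $I_z$ still has degree less than $k$, since otherwise it would be tight. Every pair within $I_z$ has been scanned, by the triangle inequality. Degrees never decrease, so all these pairs were joined. Thus $I_z$ is a clique whose vertices have degree at most $k-1$ at that moment, which proves the claim.

Write $p(x)=P_X(\mathcal V_{\theta,u_m}(x))$. Integrating the claim against $P_X(dz)$ gives

$$\sum_{i=0}^n\mathbf 1\{i\text{ loose},\,X_i\in E_m\}\,p(X_i)\le k .$$

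By symmetry, each summand has expectation at most $k/(n+1)$. The Cauchy–Schwarz inequality yields

$$\Pr(0\text{ loose},\,X\in E_m)^2\le\frac{k}{n+1}\int_{E_m}\frac{dQ_X}{p}\le\frac{Kk\,u_m^{-\gamma}}{n}.$$

Taking square roots and summing over $m$, we obtain

$$\Pr(0\text{ loose})\le\frac{(Kks^{-\gamma}/n)^{1/2}}{1-\lambda^{-\gamma/2}} .$$

**Few vertices have many loose neighbors.** Call a vertex *bad* if it is loose or has more than $k/8$ loose neighbors. Each loose vertex has at most $k$ neighbors. So the number of bad vertices is at most nine times the number of loose ones. By symmetry, $\Pr(0\text{ bad})\le9\Pr(0\text{ loose})$.

**Tight neighbors have the correct sign.** Suppose that $0$ is not bad and that $g(X)\ge3s$. Then $|S|=k$. Every neighbor $y$ satisfies $d(X,y)\le2g(X)$, and hence $\sigma f(y)\ge-g(X)$.

Let $y$ be a tight neighbor. If $g(y)\le g(X)/3$, its tightness would give

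$$d(X,y)\le2\vartheta g(X)/3<g(X)-g(y),$$

contradicting smoothness. So $g(y)>g(X)/3\ge s$. Tightness of both endpoints now gives

$$d(X,y)\le2\vartheta\min\{g(X),g(y)\}<g(X)+g(y).$$

By (3), $\sigma f(y)=g(y)>g(X)/3$. At least $7k/8$ neighbors are tight, so

$$\sigma\bar f(S)\ge\tfrac78\cdot\tfrac13\,g(X)-\tfrac18\,g(X)=g(X)/6.\qquad∎$$

### A.4 Proof of Lemma 3

Let $\sigma$ be the sign of $f(x)$. By (E1) and smoothness, $|\bar Z(U)-f(c_U)|\le2t_U+s$ for every candidate. A candidate with $\sigma\bar Z(U)\le0$ therefore has score at most

$$-\sigma f(c_U)-d(x,c_U)+s\le-g(x)+s .$$

The candidate in (E2) has $|\bar Z(U)|\ge g(z)-4s$ and $d(x,c_U)\le d(x,z)+s$. Its score is at least

$$g(z)-d(x,z)-7s>-g(x)+s .$$

Hence every candidate of highest score has $\sigma\bar Z(U)>0$. ∎

### A.5 Proof of Theorem 4

Let $\epsilon=R^{1/(1+\beta)}\le1$. Then $n_Q\le\epsilon^{-(2+\beta+\psi_*/\alpha)}$, and $n_P\le\epsilon^{-(2+\beta+\tau/\alpha)}$ if $\tau<\infty$. Put $t=c_0\epsilon$ and $a=(t/C_\alpha)^{1/\alpha}$, where $c_0\le1/2$ is small enough that $a\le1/4$.

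**The grid.** Let $q=\lceil a^{-\psi_*/D}/4\rceil$ and $G=\{2a,4a,\dots,2qa\}^D$. Then $G\subset\mathcal X$, and $m=|G|$ satisfies

$$4^{-D}a^{-\psi_*}\le m\le a^{-\psi_*}.$$

Let $\nu$ be uniform on $G$, and let $\nu'$ be uniform on the shifted grid $G-ae_1$. For $x\in G$ and $0<r\le1$,

$$\nu(B(x,r))\ge2^{-D}r^{\psi_*}. \tag{9}$$

For $r\le a$, this follows from $1/m\ge a^{\psi_*}$. For $r>a$, the ball contains at least $\min\{m,(r/2a)^D\}$ grid points, and $(r/a)^D\ge(r/a)^{\psi_*}$.

**The distributions.** Let

$$w=\min\{1,C_\beta(C_\alpha/2)^\beta\}\,a^{\alpha\beta},\qquad v=\tfrac14\,m\,a^{\tau+\alpha\beta},$$

with $v=0$ if $\tau=\infty$. Since $\psi_*\le\tau+\alpha\beta$, we have $v\le1/4$. Define

$$Q_X=w\nu+(1-w)\delta_0,\qquad P_X=v\nu+\tfrac14\nu'+(\tfrac34-v)\delta_0 .$$

For $\omega\in\{-1,1\}^G$, define

$$f_\omega(z)=\tfrac12\sum_{x\in G}\omega_x\,(t-d(z,x))_+ .$$

At most one summand is nonzero at each $z$. Thus $2f_\omega$ is a difference of two maxima of 1-Lipschitz functions, and $f_\omega$ satisfies smoothness. It equals $\omega_xt/2$ at $x\in G$, and it vanishes at $0$ and on $G-ae_1$. The noise condition holds because $w\le C_\beta(t/2)^\beta$.

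**The exponents.** By (9), $\Delta_{\rm PMW}(Q,Q;r)\le1+2^Dr^{-\psi_*}$, which gives self-exponent $\psi$.

Let $\tau<\infty$. The atom at $0$ contributes at most 2 to $\Delta_{\rm PMW}(P,Q;r)$. If $r<2a$, the grid contributes at most

$$wm/v\le4a^{-\tau}\le2^{\tau+2}r^{-\tau}.$$

If $r\ge2a$, then $B(x,r)\supset B(x-ae_1,r/2)$ for $x\in G$. By (9), $P_X(B(x,r))\ge4^{-D-1}r^{\psi_*}$. The grid then contributes at most

$$4^{D+1}wr^{-\psi_*}\le4^{D+1}r^{\alpha\beta-\psi_*}\le4^{D+1}r^{-\tau}.$$

So both exponents hold with a constant $K(D,\tau)$.

**Testing.** The Kullback–Leibler divergence between Bernoulli laws with means $(1\pm t)/2$ is $t\log\frac{1+t}{1-t}\le4t^2$. Hence the sample laws for two vectors $\omega$ differing in one coordinate have divergence at most

$$4t^2\,\frac{n_Pv+n_Qw}{m}\le C\big(n_Pt^{2+\beta+\tau/\alpha}+n_Qt^{2+\beta+\psi_*/\alpha}\big)\le2Cc_0^2 .$$

Here $C$ does not depend on $c_0$, and the source term is absent if $\tau=\infty$. Choose $c_0$ so that the right side is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

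For uniformly random $\omega$, every algorithm therefore misclassifies each $x\in G$ with probability at least $1/4$. Its average excess error is at least $tw/4\ge c\epsilon^{1+\beta}=cR$. ∎

### A.6 Proof of Theorem 5

(i) Write $n=n_P$. Let $s_n$ be the smallest integer power of 2 such that $s_n\ge n^{-1/8}$ and $|\mathcal N(s_n)|\le n^{1/4}$. By compactness, $s_n\to0$. Run the envelope rule on the net balls of radius $s_n$ that contain at least $\sqrt n$ inputs. Condition (E1) with $s=s_n$ fails with probability at most $2n^{1/4}\exp(-2n^{1/4})$.

For some $\xi>0$, the open set $O=\{z:g(x)+g(z)-d(x,z)>\xi\}$ meets $\mathcal X_P$, so $P_X(O)>0$. With probability tending to one, $O$ contains at least $n^{3/4}$ inputs. Some net ball then contains at least $\sqrt n$ of them, and (E2) holds once $8s_n\le\xi$. Lemma 3 gives the pointwise claim. Dominated convergence gives the claim about excess error.

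(ii) By symmetry, assume $f(x)>0$. Set

$$f'(z)=\min\{f(z),\ d(z,x)-g(x)\}.$$

This function is 1-Lipschitz for $d$, takes values in $[-\frac12,\frac12]$, and has $f'(x)=-f(x)$. For $z\in\mathcal X_P$, we have $d(z,x)-g(x)\ge g(z)\ge f(z)$, so $f'(z)=f(z)$. Take $\eta'=f'+\frac12$. ∎

### A.7 Proof of Theorem 6

Write $n=n_P$, $\gamma=\tau/\alpha$ and $\epsilon=(\log n/n)^{1/(2+\beta+\gamma)}$.

**Upper bound.** Keep $t_j$ and $L_j$ from Section 4, and put $k'_j=\lceil2t_j^{-2}\log n\rceil$. Run the envelope rule on all $d$-balls that are centered at an input, have radius $t_i$ for some $i$, and contain at least $k'_i$ inputs. There are at most $n^2$ candidates. Outside an event of probability at most $2n^{-2}\le C\epsilon^{1+\beta}$, all of them satisfy $|\bar Z(U)-\bar f(U)|\le t_U$, which gives (E1).

Let $x\in L_j$, $z\in\mathcal W_\theta(x)$ and $r=\min\{D_{\mathcal X},(t_j/(2C_\alpha))^{1/\alpha}\}$. Suppose $B(z,r)$ contains at least $k'_j$ inputs. The $d$-ball of radius $t_j$ around any one of them contains $B(z,r)$, so it is a candidate containing $z$. Since $g(x)+g(z)-d(x,z)\ge(1-\theta)g(x)>8t_j$, condition (E2) holds with $s=t_j$.

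Apply (5), take the infimum over $z$, and integrate over $x$. This gives

$$\Pr(X\in L_j,\ \text{(E2) fails})\le\frac{k'_j}{n}\,\Delta_{\mathcal W_\theta}(P,Q;r)\le C\,t_j^{-2-\gamma}\,\frac{\log n}{n}.$$

Summing over layers as in (8), the expected excess error is at most $C\epsilon^{1+\beta}+C\epsilon^{-1-\gamma}\log n/n\le C\epsilon^{1+\beta}$.

**Lower bound.** Take $C_\alpha=C_\beta=1$. Let $\mathcal X$ consist of a point $o$ of weight 0 and, for each $i\ge1$, a block of $1+\lceil2^{i(\beta+\gamma)}\rceil$ points of weight $2^{-i}$. Let $d$ between distinct points be the larger of their weights. Then $\rho=d^{1/\alpha}$ is an ultrametric, and $\mathcal X$ is compact.

Choose $t=2^{-i}\in(c_0\epsilon/2,c_0\epsilon]$, with $c_0\le1/2$ to be fixed. Name the points of block $i$ as $x,z_1,\dots,z_m$, where $m=\lceil t^{-\beta-\gamma}\rceil$. Set

$$Q_X=t^\beta\delta_x+(1-t^\beta)\delta_o,\qquad P_X=\tfrac12\delta_o+\frac1{2m}\sum_{l=1}^m\delta_{z_l}.$$

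For $\sigma=\pm1$ and $l\le m$, let $f_{\sigma,l}$ equal $\sigma t$ on $\{x,z_l\}$ and 0 elsewhere. These two points are at $d$-distance at least $t$ from every other point, so smoothness holds. The noise condition holds because $Q_X(\{x\})=t^\beta$.

Since $\theta\ge1/2$, we have $z_l\in\mathcal W_\theta(x)$. If $r^\alpha\ge t$, then $\Delta_{\mathcal W_\theta}(P,Q;r)=1$. Otherwise it is at most $2+2mt^\beta\le6r^{-\tau}$. So $\tau$ is a transfer-exponent with $K=6\cdot2^\gamma$.

Let $\mathbb P_0$ be the law of the source sample when $f=0$. Let $\mathbb P_\sigma$ be its law under $f_{\sigma,l}$, averaged over $l$. The one-observation likelihood ratios are

$$\Lambda_l=1+4\sigma t\,(Y-\tfrac12)\,\mathbf 1\{X=z_l\},$$

and they satisfy $\mathbb E_0\Lambda_l\Lambda_{l'}=1+(2t^2/m)\mathbf 1\{l=l'\}$. Therefore

$$\chi^2(\mathbb P_\sigma,\mathbb P_0)\le\frac{\exp(2nt^2/m)}{m}\le\frac{n^{2c_0^2}}{m}.$$

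For large $n$, we have $m\ge n^{c'}$ with $c'>0$ depending only on $\beta$ and $\gamma$. Choosing $2c_0^2<c'$ makes both divergences tend to zero. So $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are eventually within total variation distance $1/2$.

For uniformly random $(\sigma,l)$, every source-only algorithm then misclassifies $x$ with probability at least $1/4$. Its average excess error is at least $t^{1+\beta}/2\ge c\epsilon^{1+\beta}$. ∎
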